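\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\kt}{\widetilde{\kappa}}
\newcommand{\qt}{\widetilde{q}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the validity of kernel approximations for orthogonally-initialized neural networks of unbounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In this note we prove kernel approximation bounds for deep networks with Haar-distributed orthogonal weights and Lipschitz activations. This settles, for fully-connected networks, a conjecture of Martens, who treated a single layer. The error decays at the optimal rate $\mathrm{width}^{-1/2}$, with a constant that depends on the total nonlinearity of the network rather than on its number of layers. For tanh networks and for networks with shaped activations, a single finite width therefore suffices at every depth and for all inputs on the sphere at once. No such statement holds for Gaussian weights. The proof combines a Brascamp--Lieb inequality on the orthogonal group with a martingale argument across the layers.
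\end{abstract}

\section{Definitions and statement of problem}

We study networks built from $L\le\infty$ fully-connected \term{combined layers}
\[ f_l(x)=\phi_l(W_lx),\qquad W_l\in\R^{m_l\times m_{l-1}}, \]
where the \term{activation function} $\phi_l$ acts on each coordinate. We write $k=m_0$ for the input dimension, $m_*=\min_{l\ge1}m_l$ for the smallest width, and $F_l=f_l\circ\cdots\circ f_1$, with $F_0=\id$. The \term{kernel function} at depth $l$ is
\[ \kappa_l(z,z')\equiv\frac1{m_l}F_l(z)^\top F_l(z'). \]
Unless stated otherwise, inputs lie on the sphere $\Sph=\{z\in\R^k:\|z\|^2=k\}$.

The weight matrices are independent and follow the scale-corrected uniform orthogonal \term{(SUO) distribution} of \citet{martens2021}. An $m\times k$ matrix has this distribution if it is $\sqrt{n/k}$ times the top-left $m\times k$ block of a Haar-distributed matrix in $\mathrm O(n)$, where $n=\max(m,k)$.

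An activation $\phi$ is \term{normalized} if $\E_{x\sim N(0,1)}[\phi(x)^2]=1$. Its \term{dual} is $\widehat\phi(c)=\E[\phi(u_1)\phi(u_2)]$, where $u_1,u_2$ are jointly Gaussian with mean $0$, variance $1$ and correlation $c$. For normalized activations, the \term{approximate kernel function} is defined by
\[ \kt_0(z,z')=z^\top z'/k,\qquad \kt_l=\widehat\phi_l(\kt_{l-1}). \]
Normalization is only a choice of units. For a network with unnormalized activations $\varphi_l$, put
\begin{equation}\label{eq:normalize}
  \qt_0=1,\qquad \qt_l=\E_{x\sim N(0,1)}\big[\varphi_l(\qt_{l-1}^{\,1/2}x)^2\big],\qquad
  \phi_l(x)=\qt_l^{\,-1/2}\varphi_l(\qt_{l-1}^{\,1/2}x).
\end{equation}
The exact and approximate kernels of that network are $\qt_l\kappa_l$ and $\qt_l\kt_l$. Thus $|\kappa_l-\kt_l|$ is the error \emph{relative} to the size $\qt_l$ of the signal, which matters when $\qt_l\to0$.

Our problem is to determine how large $m_*$ must be for $\sup_l|\kappa_l-\kt_l|$ to be small with high probability.

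\section{Prior results for Gaussian and orthogonal weights}

For weights with iid $N(0,1/m_{l-1})$ entries, \citet{daniely2016} obtain error $\epsilon$ with probability $1-\delta$, at a fixed pair of inputs, from a width of order $e^{O(L)}\log(2/\delta)/\epsilon^2$. They assume that the activations and their first two derivatives are bounded, and they give a separate bound for ReLU which is polynomial in $L$. For orthogonal weights the following is known.

\begin{theorem}[Theorem 2 of \citet{martens2021}]\label{thm:martens}
  Let $L=1$, $m=m_1$ and $n=\max(m,k)$, and let $\|\phi_1\|_\infty,\|\phi_1'\|_\infty\le C$. If
  \[ \frac{m^{5/2}}{(n+1)^2}\ge\log(2/\delta)\qquad\text{and}\qquad\frac{n-1}{m^{3/4}}\ge\frac{8\sqrt2C^2}{\epsilon}, \]
  then each pair $z,z'\in\Sph$ satisfies $|\kappa_1(z,z')-\widehat\phi_1(z^\top z'/k)|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

These conditions force $k=O(m^{5/4})$, and for $m\ge k$ they ask for a width of order $\epsilon^{-4}$. Both restrictions can be removed by choosing the deviation parameter in the original proof differently. The more substantial restriction is to a single layer, and \citet{martens2021} conjectured that the theorem extends to deep networks as in the Gaussian case.

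\section{Main result}

A square orthogonal matrix preserves inner products exactly. A layer should therefore add error only to the extent that it is nonlinear or reduces the dimension. To quantify this, define for $p\in\{1,2\}$ and locally Lipschitz $g$ the norm
\[ \|g\|_{(p)}=\Big(\E_{x\sim N(0,2)}\big[|g(x)|^p+|g'(x)|^p\big]\Big)^{1/p}. \]
With $\phi^{\rm odd}(x)=(\phi(x)-\phi(-x))/2$, the \term{nonlinearity} of $\phi$ is
\[ \nu(\phi)=\|\phi-\id\|_{(2)}^2+\inf_{a\in\R,\ b\ge0}\big\|\phi^{\rm odd}-(ax-bx^3)\big\|_{(1)}. \]
The second term does not charge for a saturating cubic part, because such a part stabilizes the norm of the signal. The \term{effective depth} of the network is
\[ D=1+\sum_{l=1}^L\nu(\phi_l)+\sum_{l=1}^Lm_*\Big(\frac1{m_l}-\frac1{m_{l-1}}\Big)_+. \]
The last sum is at most $2$ if the widths $m_1,m_2,\ldots$ are constant, or first increase and then decrease.

\begin{theorem}\label{thm:main}
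  For every $C$ there is a constant $K=K(C)$ with the following property. Consider an SUO-initialized network with $L\le\infty$ layers, normalized $C$-Lipschitz activations, and $D<\infty$. Let $\epsilon,\delta\in(0,1)$.
  \begin{enumerate}
    \item[(i)] If $m_*\ge e^{KD}\log(2/\delta)/\epsilon^2$, then for each pair $z,z'\in\Sph$, with probability at least $1-\delta$,
    \[ \sup_l|\kappa_l(z,z')-\kt_l(z,z')|\le\epsilon. \]
    \item[(ii)] If $m_*\ge e^{KD}\big(k\log(2/\epsilon)+\log(2/\delta)\big)/\epsilon^2$, then with probability at least $1-\delta$,
    \[ \sup_l\ \sup_{z,z'\in\Sph}|\kappa_l(z,z')-\kt_l(z,z')|\le\epsilon. \]
    \item[(iii)] If $\phi_l(x)=a_l\max(x,0)+b_l\min(x,0)$ with $a_l,b_l\ge0$ for every $l$, then (i) holds with $KD$ in place of $e^{KD}$.
  \end{enumerate}
\end{theorem}

\begin{remark}
  A normalized $C$-Lipschitz function has $|\phi(0)|\le1+C$, so $\nu(\phi)$ is bounded in terms of $C$ and $D=O(L)$. Part (i) thus contains the conjectured extension of Theorem \ref{thm:martens} to deep fully-connected networks, without boundedness or second derivatives.
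\end{remark}

The theorem goes well beyond this, because $D$ can stay bounded as $L\to\infty$.

\begin{corollary}\label{cor:examples}
  Let $m_l=m$ for all $l\ge1$, and suppose that one of the following holds.
  \begin{enumerate}
    \item[(a)] The $\phi_l$ come via \eqref{eq:normalize} from a single odd, Lipschitz, continuously differentiable $\varphi$ such that $|\varphi(x)|\le|x|$ and $|\varphi'(x)-1+3bx^2|\le Bx^4$ for all $x$, for some $b,B>0$. Examples are $\tanh$, $\sin$ and $\arctan$.
    \item[(b)] $L<\infty$ and each $\phi_l$ is the normalized positive multiple of a \term{shaped activation}. This is either $x+a|x|/\sqrt L$, or $\sqrt L\,\varphi(x/\sqrt L)$ where $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi',\varphi'',\varphi'''$ are bounded.
  \end{enumerate}
  Then parts (i) and (ii) of Theorem \ref{thm:main} hold with $e^{KD}$ replaced by a constant that depends only on $\varphi$ (or $a$), and not on $L$.
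\end{corollary}

\begin{remark}
  The corollary is false for Gaussian weights. In case (a), the bound $|\varphi(x)|\le|x|$ gives
  \[ \E\sqrt{\qt_L\kappa_L(z,z)}\le\big(\E[\chi_m]/\sqrt m\big)^L \]
  for such weights. The right side decays exponentially in $L$, while $1/\qt_L=O(L)$ (see the proof of the corollary). So at every fixed width $\kappa_L(z,z)\to0$ in probability, although $\kt_L(z,z)=1$.
\end{remark}

\begin{remark}
  The power $\epsilon^{-2}$ in (i), and the linear dependence on $D$ in (iii), are optimal. Take $\phi_l(x)=\sqrt2\max(x,0)$ and $m_l=m\ge k$, so that $D$ is of order $L$. Each layer multiplies $\kappa_l(z,z)$ by an independent copy of $G=1+\frac1m\sum_r\omega_ry_r^2\in[0,2]$. Here $\sum_ry_r^2=m$, and the $\omega_r$ are iid signs independent of the $y_r^2$. Given the $y_r^2$, the variance of $G$ is at least $1/m$, so the Paley--Zygmund inequality gives $P(|G-1|\ge\frac12m^{-1/2})\ge3/16$. Moreover $\sqrt G\le1+\frac12(G-1)-\frac1{12}(G-1)^2$, so $\E\sqrt{\kappa_L(z,z)}\le e^{-L/(12m)}$. The width in (ii) must also grow linearly in $k$, since for $m\le k$ some $z\in\Sph$ has $\phi_1(W_1z)=0$.
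\end{remark}

For one layer the same tools give explicit constants, with no regularity assumption.

\begin{theorem}\label{thm:single}
  Let $W\in\R^{m\times k}$ be SUO distributed, let $n=\max(m,k)$, and let $\phi$ be measurable with $|\phi|\le C$. Let $z,z'\in\R^k$ be arbitrary, and let $\Sigma$ be their Gram matrix divided by $k$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
  \[ \Big|\frac1m\phi(Wz)^\top\phi(Wz')-\E_{u\sim N(0,\Sigma)}[\phi(u_1)\phi(u_2)]\Big|\le2C^2\sqrt{\frac{\log(2/\delta)}m}+\frac{12C^2}n. \]
\end{theorem}

\begin{remark}
  This implies Theorem \ref{thm:martens}. The hypotheses there force $m\ge2$, and under them the right side is at most $C^2(2m^{3/4}+12)/n\le\epsilon$.
\end{remark}

\section{Proof of main result}

Throughout, $K$ denotes a constant that depends only on $C$ and may change from one occurrence to the next. We first study the mean and the fluctuations of a single layer, and then sum over the layers.

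Let $W\in\R^{m\times k}$ be SUO distributed, with $n=\max(m,k)\ge6$. Fix $x_1,x_2\in\R^k$ and put $s_j=\|x_j\|/\sqrt k$ and $q_j=s_j^2$. Choose unit vectors $v_1,v_2\in\R^2$ with $s_1s_2\,v_1^\top v_2=x_1^\top x_2/k$, and write $c_{ij}=v_i^\top v_j$ and $c=c_{12}$. For $M$ Haar distributed on $\mathrm O(n)$, let $X_r=\sqrt n\,(M_{r1},M_{r2})^\top$. By right invariance of the Haar measure, the array $([Wx_j]_r)_{r\le m,\,j\le2}$ has the same law as $(s_jv_j^\top X_r)_{r\le m,\,j\le2}$. Since the columns of $M$ are orthonormal,
\begin{equation}\label{eq:isotropy}
  \frac1n\sum_{r=1}^nX_rX_r^\top=I_2.
\end{equation}

The $X_r$ are not independent. Our substitute for independence is the following Brascamp--Lieb inequality, which extends an inequality of \citet{carlen2004} on the sphere.

\begin{theorem}[Adapted from Proposition 11 of \citet{barthe2011}, arXiv numbering]\label{thm:bl}
  Let $U$ be Haar distributed on $\mathrm{SO}(n)$, and let $h_1,\ldots,h_n$ be nonnegative measurable functions on the unit sphere of $\R^n$. Then
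  \[ \E\prod_{r=1}^nh_r(Ue_r)\le\prod_{r=1}^n\big(\E[h_r(Ue_r)^2]\big)^{1/2}. \]
\end{theorem}

Multiplying the last column of $M$ by $\det M$ produces a Haar-distributed element of $\mathrm{SO}(n)$ and does not change the $X_r$. Applying the theorem to its transpose, and writing $X=X_1$, we get for measurable $Z_r:\R^2\to\R$ that
\begin{equation}\label{eq:bl}
  \log\E\exp\Big(\sum_{r=1}^nZ_r(X_r)\Big)\le\frac12\sum_{r=1}^n\log\E\,e^{2Z_r(X)}.
\end{equation}

We also need to compare $X$ with a standard Gaussian vector in $\R^2$, whose density we denote by $\gamma$. As a two-dimensional marginal of the uniform measure on a sphere, $X$ has density $p_n(x)=\frac{n-2}{2\pi n}(1-\|x\|^2/n)_+^{(n-4)/2}$. Estimates like the following are classical \citep{diaconis1987}.

\begin{lemma}\label{lem:density}
  For $n\ge6$ we have $p_n\le e^{6/n}\gamma$ and $|p_n(x)-\gamma(x)|\le\frac{12}n(1+\|x\|^4)\gamma(x)$.
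\end{lemma}

\begin{proof}
  For $t=\|x\|^2<n$ we have
  \[ \log(p_n/\gamma)=\log(1-2/n)+\tfrac{n-4}2\log(1-t/n)+t/2. \]
  This is maximal at $t=4$, where it is at most $6/n$, and $e^{6/n}\le1+12/n$. For $t\le n/2$ it is at least $-(4+t^2/2)/n$, because $\log(1-u)\ge-u-u^2$ on $[0,1/2]$. For $t>n/2$ the claimed lower bound on $p_n$ is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
  The bound is trivial for $n\le6$. Otherwise take $(x_1,x_2)=(z,z')$ and $g(x)=\phi(s_1v_1^\top x)\phi(s_2v_2^\top x)\in[-C^2,C^2]$. By \eqref{eq:bl} and Hoeffding's lemma,
  \[ \E\exp\Big(\lambda\sum_{r\le m}\big(g(X_r)-\E g(X)\big)\Big)\le e^{m\lambda^2C^4}. \]
  Hence $\frac1m\sum_{r\le m}g(X_r)$ differs from $\E g(X)$ by more than $t$ with probability at most $2e^{-mt^2/(4C^4)}$. By Lemma \ref{lem:density}, $\int(p_n-\gamma)_+\le1-e^{-6/n}\le6/n$, so $|\E g(X)-\int g\gamma|\le12C^2/n$.
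\end{proof}

From now on $\phi$ is normalized and $C$-Lipschitz. We put $\nu=\nu(\phi)\le K$, $\psi=\phi-\id$ and $\psi_s(y)=\psi(sy)/s$. The effect of the layer on inner products is described by
\[ G_{ij}=\frac{\phi(Wx_i)^\top\phi(Wx_j)}{m\,s_is_j},\qquad\Gb=\E G,\qquad N=G-\Gb. \]
The layer sends $q_j$ to $q_jG_{jj}$, and it sends $c$ to $H(G)\equiv G_{12}/\sqrt{G_{11}G_{22}}$. When $d\equiv\|x_1-x_2\|/\sqrt k$ is positive, the effect on distances is described by
\[ R=\frac{\|\phi(Wx_1)-\phi(Wx_2)\|^2}{m\,d^2},\qquad N_0=R-\E R. \]

The means $\Gb$ and $\E R$ contain terms of order $\sqrt\nu$, and these are not summable over the layers in Corollary \ref{cor:examples}. The next proposition shows that such terms either cancel or have a favorable sign.

\begin{proposition}\label{prop:mean}
  There is $\iota=\iota(C)\in(0,1/20]$ such that the following holds. Suppose that $n\ge1/\iota$ and that the inputs are \term{admissible}, meaning $|q_j-1|\le\iota$ for $j=1,2$. Put $\eta_j=|q_j-1|+1/n$. Then:
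  \begin{enumerate}
    \item[(a)] $|\Gb_{jj}-1|\le K\sqrt\nu\,\eta_j$ and $|\Gb_{jj}-1|\le1/4$.
    \item[(b)] If $|q_j-1|\ge2/n$, then $\operatorname{sign}(q_j-1)\,(\Gb_{jj}-1)\le K\nu|q_j-1|$.
    \item[(c)] $|H(\Gb)-\widehat\phi(c)|\le K\nu(\eta_1+\eta_2)$.
    \item[(d)] $\widehat\phi-\id$ is $2\nu$-Lipschitz on $[-1,1]$.
    \item[(e)] If $0<d\le\iota$, then $\E R\le\frac12(\Gb_{11}+\Gb_{22})+K\nu$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  We repeatedly use the following estimate. If $g\ge0$ and $w\in\R^2$ satisfies $0.9\le\|w\|\le1.1$, then
  \begin{equation}\label{eq:weight}
    \E\big[g(w^\top X)\,e^{\|X\|^2/8}\big]\le K\,\E_{x\sim N(0,2)}[g(x)],
  \end{equation}
  and the same holds with $X$ replaced by a standard Gaussian vector. To see this, use $p_n\le e\gamma$, integrate out the direction orthogonal to $w$, and note that $3/(8\|w\|^2)\ge1/4$. The exponential factor absorbs any fixed polynomial in $\|X\|$.

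  Let $y_j=v_j^\top X$. For $s\in[0.9,1.1]$ define $B_n(g,s)=\E[y_1g(sy_1)]/s$, and let $B_\infty(g,s)$ be the same quantity with $y_1\sim N(0,1)$. Differentiating under the expectation, and using \eqref{eq:weight} and Lemma \ref{lem:density}, we find
  \begin{equation}\label{eq:B}
    |B_n(g,s)|+|\partial_sB_n(g,s)|+n|B_n(g,s)-B_\infty(g,s)|\le K\|g\|_{(1)}.
  \end{equation}

  Put $\beta_j=B_n(\psi,s_j)$ and $\alpha_{ij}=\E[\psi_{s_i}(y_i)\psi_{s_j}(y_j)]$. The law of $X$ is invariant under the reflection fixing $v_j$, so $\E[X\psi_{s_j}(y_j)]=\beta_jv_j$. Therefore
  \[ \Gb_{ij}=c_{ij}(1+\beta_i+\beta_j)+\alpha_{ij}. \]
  Let $\beta^0$ and $\alpha^0_{ij}$ be the corresponding values for Gaussian $X$ and $s_1=s_2=1$. Then $2\beta^0+\alpha^0_{jj}=0$ by normalization, and $\widehat\phi(c)=c(1+2\beta^0)+\alpha^0_{12}$. We claim that
  \begin{equation}\label{eq:params}
    \begin{aligned}
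      |\beta_j|+|\beta^0|&\le K\sqrt\nu,&\qquad|\beta_j-\beta^0|&\le K\sqrt\nu\,\eta_j,\\
      |\alpha_{ij}|+|\alpha^0_{ij}|&\le K\nu,&|\alpha_{ij}-\alpha^0_{ij}|&\le K\nu(\eta_i+\eta_j).
    \end{aligned}
  \end{equation}
  The first line follows from \eqref{eq:B} and $\|\psi\|_{(1)}\le\sqrt{2\nu}$. For the second, \eqref{eq:weight} shows that $\psi_s(y_j)$ and $\partial_s\psi_s(y_j)=y_j\psi'(sy_j)/s-\psi(sy_j)/s^2$ have $L^2$ norm at most $K\sqrt\nu$. By Cauchy--Schwarz, this bounds $\alpha_{ij}$ and $\alpha_{ij}^0$, as well as the change in $\alpha_{ij}$ when $s_i,s_j$ are moved to $1$. Replacing $X$ by a Gaussian vector then costs at most $K\nu/n$, by Lemma \ref{lem:density}, Cauchy--Schwarz and \eqref{eq:weight}.

  (a) We have $\Gb_{jj}-1=2(\beta_j-\beta^0)+(\alpha_{jj}-\alpha^0_{jj})$, so the first bound follows from \eqref{eq:params}. Its constant does not depend on $\iota$, and $\eta_j\le2\iota$. We fix $\iota$ small enough to obtain the second bound.

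  (b) Write $\phi^{\rm odd}(x)=ax-bx^3+g(x)$ with $b\ge0$. Since $y_1$ is symmetric, with $\E y_1^2=1$ and $\E y_1^4=3n/(n+2)$,
  \begin{equation}\label{eq:cubic}
    1+B_n(\psi,s)=a-\frac{3bns^2}{n+2}+B_n(g,s),\qquad1+\beta^0=a-3b+B_\infty(g,1).
  \end{equation}
  If $|q_j-1|\ge2/n$, then $(q_j-1)\big(\frac{nq_j}{n+2}-1\big)\ge0$. So by \eqref{eq:B},
  \[ \operatorname{sign}(q_j-1)\,(\beta_j-\beta^0)\le K\|g\|_{(1)}\eta_j. \]
  Take the infimum over $a$ and $b$, add the bound on $\alpha_{jj}-\alpha^0_{jj}$, and use $\eta_j\le2|q_j-1|$.

  (c) With $P_j=1+2\beta_j+\alpha_{jj}$, regard
  \[ \Phi=\frac{c(1+\beta_1+\beta_2)+\alpha_{12}}{\sqrt{P_1P_2}} \]
  as a function of $(\beta_1,\beta_2,\alpha_{11},\alpha_{22},\alpha_{12})$. It equals $H(\Gb)$ at the true values and $\widehat\phi(c)$ at the Gaussian ones. On the segment between these two points we have $P_j\ge3/4$, so the derivatives of $\Phi$ in the $\alpha_{ij}$ are bounded by $K$. Also
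  \[ \Big|\frac{\partial\Phi}{\partial\beta_1}\Big|=\frac{|c(\beta_1-\beta_2+\alpha_{11})-\alpha_{12}|}{P_1^{3/2}P_2^{1/2}}\le K\sqrt\nu \]
  on this segment, and likewise for $\beta_2$. The claim now follows from \eqref{eq:params}.

  (d) We have $\widehat\phi(c)-c=\widehat\psi(c)-c\,\E[\psi(u)^2]$ with $u\sim N(0,1)$. If $b_i$ are the coefficients of $\psi$ in the orthonormal Hermite basis, then $\widehat\psi(c)=\sum_ib_i^2c^i$ and $\sum_iib_i^2=\E[\psi'(u)^2]$. The Lipschitz constant is thus at most $\E[\psi(u)^2+\psi'(u)^2]\le\sqrt2\,\nu$.

  (e) Let $w_t=ts_1v_1+(1-t)s_2v_2$. Then $\|w_1-w_0\|=d$, and $0.9\le\|w_t\|\le1.1$ for $t\in[0,1]$. Put
  \begin{equation}\label{eq:theta}
    y_0=\frac{(w_1-w_0)^\top X}d,\qquad\theta=\int_0^1\psi'(w_t^\top X)\,dt,
  \end{equation}
  so that $\psi(s_1y_1)-\psi(s_2y_2)=d\,y_0\theta$ almost surely. Then $\E R=\E[y_0^2(1+\theta)^2]$. We have $\E y_0^2=1$, and $\E[y_0^2\theta^2]\le K\nu$ by Jensen's inequality and \eqref{eq:weight}. The remaining term is
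  \[ 2\E[y_0^2\theta]=\frac2{d^2}(s_1v_1-s_2v_2)^\top(\beta_1s_1v_1-\beta_2s_2v_2)=\beta_1+\beta_2+\frac{(\beta_1-\beta_2)(s_1^2-s_2^2)}{d^2}. \]
  By \eqref{eq:cubic} and \eqref{eq:B} we have the one-sided bound $\partial_sB_n(\psi,s)\le K\nu$. As $|s_1-s_2|\le d$, the last fraction is at most $K\nu$. Finally, $1+2\beta_j\le\Gb_{jj}$ because $\alpha_{jj}\ge0$.
\end{proof}

We turn to the fluctuations. Here \eqref{eq:isotropy} removes the contribution of the linear part of $\phi$, and this is the step that fails for Gaussian weights.

\begin{proposition}\label{prop:mgf}
  Under the hypotheses of Proposition \ref{prop:mean}, let $\sigma=\frac\nu m+\frac1m-\frac1n$. Then
  \[ \E\,e^{\lambda N_{ij}}\le e^{K\lambda^2\sigma}\qquad\text{for }|\lambda|\le m/K. \]
  The same holds for $N_0$ if $0<d\le\iota$.
\end{proposition}

\begin{proof}
  Let $\mu_r=\mathbf 1_{r\le m}/m-1/n$ for $r\le n$. Then $|\mu_r|\le1/m$ and $\sum_r\mu_r^2=1/m-1/n$. Define functions of $X$ by
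  \[ g=y_i\psi_{s_j}(y_j)+y_j\psi_{s_i}(y_i)+\psi_{s_i}(y_i)\psi_{s_j}(y_j),\qquad Z_r=\frac{\mathbf 1_{r\le m}}m\,g+\mu_ry_iy_j. \]
  By \eqref{eq:isotropy}, $G_{ij}-c_{ij}$ has the law of $\sum_{r\le n}Z_r(X_r)$.

  Since $|\psi_s(y)|\le K(1+|y|)$, we have $|Z_r|\le K(1+\|X\|^2)/m$ and
  \[ g^2\le K(1+\|X\|^2)\big(\psi(s_iy_i)^2+\psi(s_jy_j)^2\big). \]
  For $|\lambda|\le m/K$ it follows that $|2\lambda Z_r|\le(1+\|X\|^2)/16$. Using $e^u\le1+u+u^2e^{|u|}$ and then \eqref{eq:weight},
  \[ \log\E\,e^{2\lambda Z_r}-2\lambda\E Z_r\le K\lambda^2\,\E\big[Z_r^2e^{\|X\|^2/16}\big]\le K\lambda^2\Big(\frac{\mathbf 1_{r\le m}\,\nu}{m^2}+\mu_r^2\Big). \]
  Summing over $r$ and applying \eqref{eq:bl} proves the claim for $N_{ij}$.

  For $N_0$, replace $y_iy_j$ by $y_0^2$ and take $g=y_0^2(2\theta+\theta^2)$, in the notation of \eqref{eq:theta}. As $|\theta|\le C+1$, we have $|g|\le K\|X\|^2$ and $g^2\le K\|X\|^4\int_0^1\psi'(w_t^\top X)^2dt$. The same argument therefore applies.
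\end{proof}

To sum over the layers without a union bound we use a standard supermartingale argument.

\begin{lemma}\label{lem:mart}
  Let $(\xi_l)_{l\ge1}$ be adapted to a filtration $(\mathcal F_l)$, and let $\lambda\ge1$. Suppose that $\E[e^{\pm\lambda\xi_l}\mid\mathcal F_{l-1}]\le e^{\lambda^2V_l}$ for constants $V_l\ge0$ with $\sum_lV_l\le V$. Then for $\tau>0$, with probability at least $1-3e^{-\tau}$,
  \[ \sup_l\Big|\sum_{i\le l}\xi_i\Big|\le\lambda V+\frac\tau\lambda\qquad\text{and}\qquad\sum_l\min(\xi_l^2,|\xi_l|)\le3\Big(\lambda V+\frac\tau\lambda\Big). \]
\end{lemma}

\begin{proof}
  For $h(u)$ equal to $e^u$, $e^{-u}$ or $\cosh u$, the product $\prod_{i\le l}h(\lambda\xi_i)e^{-\lambda^2V_i}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^\tau$ is at most $e^{-\tau}$. The first two choices of $h$ give the first bound. The third gives the second, since $\log\cosh(\lambda u)\ge\lambda\log\cosh u\ge\frac\lambda3\min(u^2,|u|)$.
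\end{proof}

We can now assemble the proof of the main result. Let $\mathcal F_l$ be generated by $W_1,\ldots,W_l$. Given $z_1,z_2\in\Sph$, write $q_{l,j}$, $c_l$ and $d_l$ for the values of $q_j$, $c$ and $d$ at the pair $F_l(z_1),F_l(z_2)\in\R^{m_l}$. The quantities attached to layer $l$ are written $G^l$, $\Gb^l$, $N^l$, $R^l$, $N_0^l$, $\nu_l$ and $\sigma_l$, with expectations taken conditionally on $\mathcal F_{l-1}$. In each part of the theorem the hypothesis ensures $m_*\ge1/\iota$. Since $W_l$ is independent of $\mathcal F_{l-1}$, both propositions apply conditionally whenever the inputs of layer $l$ are admissible. Note that $\sum_l\sigma_l\le D/m_*$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
  Let $(z_1,z_2)=(z,z')$, $\tau=\log(18/\delta)$ and $\rho=\sqrt{D\tau/m_*}\ge1/m_*$. By taking the constant in the theorem large, we may assume that each quantity of the form $e^{KD}\rho$ below is at most $\min(\iota,\epsilon)$.

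  Consider the six sequences
  \[ N^l_{11},\quad N^l_{22},\quad N^l_{12},\quad q_{l-1,1}N^l_{11},\quad q_{l-1,2}N^l_{22},\quad\zeta_l\equiv\nabla H(\Gb^l)\cdot N^l, \]
  where $H$ is viewed as a function of three variables. Set each term to zero when the inputs of layer $l$ are not admissible. Each term is a linear combination of $N^l_{11},N^l_{22},N^l_{12}$ with $\mathcal F_{l-1}$-measurable coefficients bounded by $K$. By Proposition \ref{prop:mgf} and H\"older's inequality, Lemma \ref{lem:mart} applies with $V=KD/m_*$ and $\lambda=\tau/\rho=\rho m_*/D\in[1,m_*/K]$. So with probability at least $1-\delta$ its conclusions hold for all six sequences, with $\lambda V+\tau/\lambda\le K\rho$. We work on this event. All partial sums are then at most $K\rho$ in absolute value. In particular every term is at most $1/4$ in absolute value, and so $\sum_l\|N^l\|^2\le K\rho$.

  We first control the norms. Fix $j$ and let $u_l=q_{l,j}-1$, so that
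  \[ u_l=u_{l-1}+q_{l-1,j}(\Gb^l_{jj}-1)+q_{l-1,j}N^l_{jj}. \]
  We claim that there is $K_0=K_0(C)$ such that, if layer $l$ has admissible inputs and $\omega\in\{-1,1\}$, then
  \begin{equation}\label{eq:onestep}
    \omega u_l\le\max(\omega u_{l-1},K_0/m_*)+K\nu_l|u_{l-1}|+\omega\,q_{l-1,j}N^l_{jj}.
  \end{equation}
  Put $n=\max(m_l,m_{l-1})\ge m_*$. If $\omega u_{l-1}\ge2/n$, the claim follows from Proposition \ref{prop:mean}(b). Otherwise, Proposition \ref{prop:mean}(a) and the inequality $K\sqrt{\nu_l}\le1+K^2\nu_l$ give
  \[ q_{l-1,j}|\Gb^l_{jj}-1|\le|u_{l-1}|+K\nu_l|u_{l-1}|+K/n, \]
  and the claim follows because $\omega u_{l-1}+|u_{l-1}|\le4/n$.

  Suppose that layers $1,\ldots,l$ have admissible inputs. There is a last index $i<l$ with $\omega u_i\le K_0/m_*$, since $u_0=0$. Summing \eqref{eq:onestep} over layers $i+1,\ldots,l$, for each sign $\omega$, gives
  \[ |u_l|\le K\rho+K\sum_{t\le l}\nu_t|u_{t-1}|. \]
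  By the discrete Gr\"onwall inequality, $|u_l|\le e^{KD}\rho\le\iota$, so layer $l+1$ also has admissible inputs. By induction all layers do, and $\sup_l|q_{l,j}-1|\le e^{KD}\rho$.

  We next control the correlations. On the segment from $\Gb^l$ to $G^l$, all entries are at most $3/2$ in absolute value and the diagonal entries are at least $1/2$. Taylor's theorem therefore gives
  \begin{equation}\label{eq:taylor}
    |c_l-H(\Gb^l)-\zeta_l|\le K\|N^l\|^2.
  \end{equation}
  Let $\Delta_l=c_l-\kt_l(z,z')$, so that $\Delta_0=0$. By \eqref{eq:taylor} and parts (c) and (d) of Proposition \ref{prop:mean},
  \[ |\Delta_l-\Delta_{l-1}-\zeta_l|\le2\nu_l|\Delta_{l-1}|+\nu_le^{KD}\rho+K\|N^l\|^2. \]
  Summing gives $|\Delta_l|\le e^{KD}\rho+2\sum_{t\le l}\nu_t|\Delta_{t-1}|$, and Gr\"onwall's inequality gives $|\Delta_l|\le e^{KD}\rho$. Since $\kappa_l(z,z')=\sqrt{q_{l,1}q_{l,2}}\,c_l$, we conclude that $\sup_l|\kappa_l(z,z')-\kt_l(z,z')|\le e^{KD}\rho\le\epsilon$.
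\end{proof}

Part (ii) does not follow from (i) by a single net argument, because the worst-case Lipschitz bound for $F_l$ grows with $l$. We use chaining instead, together with Proposition \ref{prop:mean}(e).

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
  Replacing $\epsilon$ by $\iota\epsilon$ only changes the constant, so we may assume $\epsilon\le\iota$.

  First fix $z_1,z_2\in\Sph$ and $\tau>0$. Call layer $l$ \emph{good} for this pair if its inputs are admissible and $d_{l-1}\le\iota$. We claim that there is $K_1=K_1(C)\ge2$ such that, with probability at least $1-9e^{-\tau}$,
  \begin{equation}\label{eq:link}
    d_l\le e^{K_1(D+\tau/m_*)}d_0\qquad\text{whenever layers $1,\ldots,l$ are good.}
  \end{equation}
  Apply Lemma \ref{lem:mart} with $\lambda=m_*/K$ to $N^l_0$, $N^l_{11}$ and $N^l_{22}$, setting these to zero unless layer $l$ is good and $d_{l-1}>0$. With the stated probability, all the sums in that lemma are at most $KA$, where $A=D+\tau/m_*$. To prove \eqref{eq:link} we may assume $d_l>0$, so that all earlier distances are positive too. By $\log R^i\le R^i-1$ and Proposition \ref{prop:mean}(e),
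  \[ \log\frac{d_l^2}{d_0^2}\le\frac12\sum_{j=1}^2\sum_{i\le l}(\Gb^i_{jj}-1)+KA. \]
  The terms with $i=l$ are at most $1/4$. For $i<l$ we have $G^i_{jj}=q_{i,j}/q_{i-1,j}\in[3/4,5/4]$, and hence $|N^i_{jj}|\le1/2$. Using $t-1\le\log t+(t-1)^2$ on this interval, and Proposition \ref{prop:mean}(a), we get
  \[ \Gb^i_{jj}-1\le\log G^i_{jj}+K\nu_i+2(N^i_{jj})^2-N^i_{jj}. \]
  The logarithms sum to $\log q_{l-1,j}\le1$, and the other terms sum to at most $KA$. This proves \eqref{eq:link}.

  Now put $r_p=4^{-p}e^{-K_1D-1}\epsilon/80$ for $p\ge0$. Let $T_p\subset\Sph$ be an $r_p$-net for the distance $\|z-z'\|/\sqrt k$, with $|T_p|\le(3/r_p)^k$. For $p\ge1$, join each point of $T_p$ to a nearest point of $T_{p-1}$, and call such a pair a \emph{link} of level $p$. Apply \eqref{eq:link} to each link of level $p$ with
  \[ \tau_p=k\log(3/r_p)+\log(18\cdot2^p/\delta)\le\tau_0+3kp. \]
  The total failure probability is at most $\delta/2$. Also apply part (i) to all pairs in $T_0\times T_0$, with accuracy $\epsilon/2$ and failure probability $\delta/(2|T_0|^2)$. Since $\log(3/r_0)\le KD\log(2/\epsilon)$, the hypothesis on $m_*$ permits this, and it also ensures that $m_*\ge K_1\max(\tau_0,5k)$. We work on the resulting event, which has probability at least $1-\delta$. For a link of level $p$, the bound in \eqref{eq:link} gives
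  \begin{equation}\label{eq:chain}
    d_l\le e^{K_1D+1}2^pr_{p-1}=2^{-p}\epsilon/20.
  \end{equation}

  We show by induction that every layer is good for every link. This is clear for layer $1$. Suppose it holds for layers $1,\ldots,l$, so that \eqref{eq:chain} holds at depth $l$ for all links. Following links from any $z\in T\equiv\bigcup_pT_p$ leads to a point $\pi z\in T_0$ with $\|F_l(z)-F_l(\pi z)\|/\sqrt{m_l}\le\epsilon/20$. As $|\kappa_l(\pi z,\pi z)-1|\le\epsilon/2$, it follows that
  \begin{equation}\label{eq:net}
    |\kappa_l(z,z')-\kappa_l(\pi z,\pi z')|\le3\epsilon/20\qquad\text{for all }z,z'\in T.
  \end{equation}
  In particular $|\kappa_l(z,z)-1|\le\epsilon\le\iota$ on $T$. Together with \eqref{eq:chain}, this makes layer $l+1$ good for every link.

  Thus \eqref{eq:net} holds for all $l$. By Proposition \ref{prop:mean}(d), $\kt_l$ is an $e^{2D}$-Lipschitz function of $\kt_0$, and so $|\kt_l(z,z')-\kt_l(\pi z,\pi z')|\le3r_0e^{2D}\le\epsilon/20$. Hence $|\kappa_l-\kt_l|\le\epsilon$ on $T\times T$. Since $T$ is dense and both kernels are continuous, the bound holds on $\Sph\times\Sph$.
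\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
  We use the event from the proof of (i), whose construction needs only $\rho\le1/K$. The present hypothesis lets us assume that each quantity $K\rho$ below is at most $\min(\iota,\epsilon)$.

  By symmetry and homogeneity, $\Gb^l_{jj}=(a_l^2+b_l^2)/2=1$. So as long as the inputs are admissible, $u_l$ is a partial sum of the sequence $q_{l-1,j}N^l_{jj}$. By induction all inputs are admissible and $|u_l|\le K\rho$.

  By homogeneity, $G^l$ is unchanged if its inputs are rescaled to have $q_1=q_2=1$. Proposition \ref{prop:mean}(c) thus gives $|H(\Gb^l)-\widehat\phi_l(c_{l-1})|\le K\nu_l/m_*$. With \eqref{eq:taylor}, this shows that $S_l\equiv\sum_{i\le l}(c_i-\widehat\phi_i(c_{i-1}))$ satisfies $|S_l|\le K\rho+KD/m_*\le K\rho$.

  By the Hermite expansion, the derivative of $\widehat\phi_l$ is the dual of $\phi_l'$. It lies in $[0,1]$, because $\phi_l'$ is nonnegative and normalized. Hence $\Delta_l=t_l\Delta_{l-1}+S_l-S_{l-1}$ for some $t_l\in[0,1]$, which we rewrite as
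  \[ \Delta_l-S_l=t_l(\Delta_{l-1}-S_{l-1})-(1-t_l)S_{l-1}. \]
  By induction $|\Delta_l-S_l|\le\sup_i|S_i|$. So $|\Delta_l|\le K\rho$, and $|\kappa_l(z,z')-\kt_l(z,z')|\le K\rho\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
  It suffices to bound the Lipschitz constants and $\sum_l\nu(\phi_l)$ independently of $L$. Implied constants here depend only on $\varphi$ or $a$.

  (a) For $t\in(0,1]$ let $Q(t)=\E_{x\sim N(0,1)}[\varphi(\sqrt t\,x)^2]$. This function is continuous, with $0<Q(t)<t$ and $Q(t)=t-6bt^2+O(t^3)$. Hence $t^2=O(t-Q(t))$ and $t/Q(t)=1+O(t)$ on $(0,1]$. As $\qt_l=Q(\qt_{l-1})$, the first relation gives $\sum_l\qt_l^{\,2}=O(1)$ by telescoping, and the second gives $1/\qt_l=O(l)$. With $t=\qt_{l-1}$ we have
  \[ \phi_l(x)=\sqrt{t/Q(t)}\,\big(x-btx^3+g(x)\big),\qquad g(0)=0,\quad|g'(x)|\le Bt^2x^4. \]
  So $\|\phi_l-\id\|_{(2)}=O(t)$ and $\nu(\phi_l)=O(t^2)$, which is summable. The Lipschitz constant of $\phi_l$ is $\sqrt{t/Q(t)}=O(1)$ times that of $\varphi$.

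  (b) Before normalization, each of these activations is $O(1)$-Lipschitz and is within $O(L^{-1/2})$ of $\id$ in $\|\cdot\|_{(2)}$. Its odd part is within $O(1/L)$ of $\id$ in $\|\cdot\|_{(1)}$. For the smooth family these bounds follow from Taylor's theorem. The normalizing factor is $1+O(L^{-1/2})$, and therefore $\nu(\phi_l)=O(1/L)$.
\end{proof}

\section{Previous approaches to this problem}

\citet{huang2020} state a qualitative infinite-width limit for orthogonal networks of fixed depth, and \citet{martens2021} raises objections to the proof in their third arXiv version. Concentration for pseudo-Lipschitz functions of one Haar-rotated vector appears in \citet[Lemma 18]{cademartori2023}. The bias and variance of a single layer with trigonometric activations are studied in the literature on orthogonal random features \citep{yu2016,demni2023}. None of these results is uniform in depth.

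The closest work is that of \citet{day2023}, to whom the prediction behind Corollary \ref{cor:examples}(a) is due. They found that the fluctuations of orthogonal tanh networks do not grow with depth, to leading order in $1/m$. \citet{guillen2026} extend this expansion to further statistics and higher orders, and \citet{combette2026} find the same suppression of the leading correction for the correlation between two inputs. These analyses concern the coefficients of an expansion in $1/m$. Without a remainder bound that is uniform in $L$, such coefficients do not describe a network of fixed width as $L\to\infty$. To our knowledge, Theorem \ref{thm:main} gives the first non-asymptotic bound in that regime, whether for a pair of inputs or for the whole sphere.

Shaped activations go back to \citet{martensetal2021} and \citet{zhang2022}, and the scalings in Corollary \ref{cor:examples}(b) correspond to those of \citet{li2022}. The latter show that with Gaussian weights and depth proportional to width, the kernel remains random in the limit and follows a stochastic differential equation. Our corollary shows that with orthogonal weights it becomes deterministic, whatever the ratio of depth to width. A similar commutation of limits is known for Gaussian \emph{residual} networks \citep{hayou2023}. For Gaussian ReLU networks, kernel concentration at widths linear in the depth, up to logarithms, is due to \citet{buchanan2021}. Theorem \ref{thm:main}(iii) is an orthogonal counterpart of that result.

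\section{Future directions}

We have not tried to optimize the constant $K$, and we do not know the best dependence on $D$ in parts (i) and (ii) of Theorem \ref{thm:main}. It would also be of interest to allow biases and convolutional layers, and to prove a depth-uniform bound for the neural tangent kernel, as suggested by the calculations of \citet{guillen2026}.

\end{document}
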